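# Monotone operator learning with two forward models: a sharp worst-case error floor

Claude

*Autonomous unpublished manuscript*

**Abstract.** Monotone operator learning (MOL) combines the uniqueness, convergence, and robustness guarantees of compressed sensing with end-to-end training for a specific forward model. We determine how much of the benefit of this training survives when one network serves two forward models, each with orthonormal rows. With one model that is injective on a compact signal set, the worst-case noiseless error can be made arbitrarily small. With two, we prove an error floor for every strongly monotone network, even one designed with full knowledge of both models and of the signals.

Suppose that each model has $d$ rows, that the row spaces are separated by a fixed positive angle, and that the pair is randomly rotated. Let $S$ be a compact subset of the unit ball of $\mathbb R^n$ with Gaussian width $w$, and let both models be injective on $S\cup\{0\}$. If $d=o(w^2)$, the optimal worst-case error is $(1+o(1))\,w/\sqrt n$ with high probability. It is achieved by zero-filling whatever only the other model measures. For binary images, the second model raises the relative squared error from $0$ to $2/\pi+o(1)$. A deterministic lower bound covers Fourier masks.

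In the same settings, we construct a non-monotone network with arbitrarily small error. For both models, its fixed point is unique, is Lipschitz in the data, and is reached in three iterations. The floor is thus a cost of monotonicity rather than of the guarantees.

## I. Introduction

Imaging systems such as MRI often acquire far fewer measurements than there are unknowns. Compressed sensing (CS) resolves the ambiguity with a convex prior, which makes the recovery well behaved but requires extra measurements. For example, $2k$ generic measurements determine a $k$-sparse vector in $\mathbb R^n$, whereas $\ell_1$ minimization uses on the order of $k\log(n/k)$ [2].

Learned priors aim to do better. Plug-and-play methods use a denoiser trained without reference to the forward model [3], [4], while unrolled and deep equilibrium methods train the network for the model at hand [5], [6]. The MOL framework of Pramanik, Zimmerman, and Jacob [1] belongs to the second group. It constrains the network to be $m$-monotone, which yields CS-type guarantees for every forward model, and it trades robustness for accuracy by lowering $m$. In practice, sampling masks and coil sensitivities vary between scans. It is therefore natural to train one network on several forward models, and to ask whether a large network with small $m$ can serve all of them accurately.

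Existing lower bounds do not answer this question. Phase transitions [7] concern a fixed convex prior. The barriers of Celentano and Montanari [8] and of Tan, Yang, and Rush [9] bound the average risk of whole classes of symmetric or separable convex priors, chosen independently of the realized measurement matrix. Obmann and Haltmeier [10] treat equilibrium methods with a contractive denoiser and one forward model; they bound the Lipschitz constant needed for recovery and the error at a fixed regularization weight. The closest result in spirit is that of Liu [11], who shows that one regularizer cannot reproduce the posterior means of a nontrivial compactly supported prior at two noise levels. We know of no earlier error floor for identifiable, noiseless signals that holds for all monotone networks designed after the forward models are known.

This paper proves such a floor and finds its exact asymptotic value. For forward models with orthonormal rows, the contributions are as follows.

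- We construct a MOL network that recovers an identifiable signal set up to the component measured only by the other model, which it sets to zero (Proposition III.1). For one model, the error is arbitrarily small.
- We show that if the joint measurements of the signals nearly fill a ball of radius $R$, every $m$-monotone network has worst-case error nearly $R$ (Proposition IV.2). The bound does not depend on $m$, the data weight, the architecture, or the dimension.
- For a randomly rotated pair at a fixed angle with $d=o(w^2)$ rows each, the two bounds meet at $w/\sqrt n$ (Proposition IV.3). In particular, recovery of all $k$-sparse vectors again requires on the order of $k\log(n/k)$ measurements.
- We construct a non-monotone network that has all three guarantees for the two given models and has no floor (Proposition III.2). This requires injectivity, trivially intersecting row spaces, and fewer than $n/3$ rows in total.

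The lower bounds concern the worst signal in the set. They do not bound the average error, and their constants are only informative at high undersampling.

## II. Background

### A. Monotone operator learning

We work in $\mathbb R^n$ with the Euclidean norm. Complex images are included by separating real and imaginary parts. Given a forward model $A$ and data $b$, MOL returns the solution $z$ of

$$\lambda A^T(Az-b)+\mathcal F(z)=0, \tag{1}$$

where $\lambda>0$ and the network $\mathcal F$ is $m$-monotone for some $m>0$:

$$\langle \mathcal F(z)-\mathcal F(z'),\,z-z'\rangle\ge m\|z-z'\|^2 . \tag{2}$$

For continuous $\mathcal F$, the solution exists and is unique [12]. In [1], one takes $\mathcal F=\mathcal I-\mathcal H$ with a contraction $\mathcal H$ and iterates

$$z_{k+1}=(I+\alpha\lambda A^TA)^{-1}\big((1-\alpha)z_k+\alpha\mathcal H(z_k)+\alpha\lambda A^Tb\big). \tag{3}$$

The case $\alpha=1$ is the MoDL update [5]. We use the word network for any continuous map, with no restriction on size or architecture.

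### B. Two forward models

Let $S\subset\mathbb R^n$ be a nonempty compact signal set, and let $A_1,A_2$ be forward models. Unless stated otherwise, each has orthonormal rows, as in single-coil Cartesian MRI. Write $x_j^*(x)$ for the solution of (1) with $A=A_j$ and $b=A_jx$. The data term thus always uses the correct model. We study

$$\mathcal E(S;A_1,A_2)=\inf_{\mathcal F,\lambda}\ \max_{j=1,2}\ \sup_{x\in S}\|x_j^*(x)-x\|, \tag{4}$$

where the infimum is over all $\lambda>0$ and all networks satisfying (2) for some $m>0$. Both may depend on $S$, $A_1$, and $A_2$.

Let $V_j$ be the row space of $A_j$, and define

$$U=V_1+V_2,\qquad V_0=V_1\cap V_2,\qquad W_j=V_j\cap V_0^\perp,\qquad W=W_1+W_2 .$$

The orthogonal projections onto $V_j$, $U$, and $W$ are denoted by $P_j$, $P$, and $\Pi$. For two sampling masks, $V_0$ corresponds to the shared samples and $W$ to the samples in exactly one mask. When $W_1$ and $W_2$ are nonzero, $\tau\in(0,\pi/2]$ denotes the smallest angle between them.

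## III. Networks Shared by Two Forward Models

We first show what can be achieved with and without monotonicity. All proofs are in the Appendix.

### A. A monotone network

**Assumption:** The set $S$ is *identifiable*: for $x,y\in S$ and $j,l\in\{1,2\}$, the equality $P_jx=P_ly$ implies $x=y$.

In other words, the zero-filled image determines the signal. For $A_1=A_2$, this is injectivity on $S$. If $V_0=\{0\}$, it holds whenever each $A_j$ is injective on $S\cup\{0\}$.

**Proposition III.1.** *Let $S$ be identifiable and let $\eta>0$. There are $\lambda>0$ and a contraction $\mathcal H$ such that $\mathcal F=\mathcal I-\mathcal H$ satisfies*

$$\big\|x_j^*(x)-\big(x-(P-P_j)x\big)\big\|\le\eta,\qquad x\in S,\quad j=1,2. \tag{5}$$

*Consequently, $\mathcal E(S;A_1,A_2)\le\max_{x\in S}\|\Pi x\|$. In particular, $\mathcal E(S;A,A)=0$ whenever $A$ is injective on $S$.*

The construction is an equilibrium form of a null-space network [13]; a closely related form for one model appears in [10, Remark 3.4]. With two masks, it restores the samples that neither mask acquires, but leaves zeros at those acquired only by the other mask. Section IV shows that this apparent defect cannot be repaired in the worst case.

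### B. A non-monotone network

**Proposition III.2.** *Suppose that $V_0=\{0\}$, that $n>3\dim U$, and that each $A_j$ is injective on $S\cup\{0\}$. For every $\eta>0$ there are $\lambda>0$ and a Lipschitz map $\mathcal H$ such that, with $\mathcal F=\mathcal I-\mathcal H$, the following hold for both models.*

1. *For every $b$, equation (1) has exactly one solution. The iteration (3) with $\alpha=1$ reaches it in three steps from any initialization.*
2. *The solution is Lipschitz in $b$. If the map $P_jx\mapsto x$ is $L$-Lipschitz on $P_1S\cup P_2S\cup\{0\}$, the constant can be taken to be $L+2$.*
3. *For $x\in S$ and $b=A_jx$, the error is at most $\eta$.*

Monotonicity is motivated in [1] by uniqueness in arbitrary inverse problems. Proposition III.2 shows that it can be dropped if guarantees are needed only for the two models in use. The network stores a recoverable copy of its state in the unmeasured subspace $U^\perp$. It then reads the zero-filled image from the change made by the data-consistency step.

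## IV. Theoretical Analysis

### A. A lower bound for all monotone networks

By (1), $\mathcal F$ takes a value in $V_1$ at every reconstruction from the first model, and a value in $V_2$ at every reconstruction from the second. Condition (2) couples these values. We look for signals $x$ and $y$ such that the part of each that its own model misses points along the value of $\mathcal F$ at the reconstruction of the other. Monotonicity then forces the network to erase one of these parts.

This choice is circular, since the values of $\mathcal F$ depend on $x$ and $y$. The following lemma resolves the circularity with constants that do not depend on the dimension.

**Lemma IV.1.** *Let $0<t<1/8$ and $\delta=t^4$. Let $E_1,E_2$ be Euclidean spaces, let $X$ be a set, and let $p_j,f_j:X\to E_j$ be maps with $\|p_j\|\le2$ and $f_j$ bounded. Assume:*

*(i) If $z_j\in E_j$ and $\|z_1\|+\|z_2\|\le1$, then some $x\in X$ has $\|p_j(x)-z_j\|\le\delta$ for both $j$.*

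*(ii) $\langle f_j(x)-f_j(y),\,p_j(x)-p_j(y)\rangle\ge0$ for all $x,y\in X$ and both $j$.*

*(iii) For all $x,y\in X$,*

$$\langle f_1(x),p_1(y)-p_1(x)\rangle+\langle f_2(y),p_2(x)-p_2(y)\rangle\le(1-8t)\big(\|f_1(x)\|+\|f_2(y)\|\big).$$

*Then $f_1(x)=0$ whenever $\|p_1(x)\|\le\delta$.*

The proof finds a small ball on which $f_j$ has nearly constant direction. This step is a quantitative relative of the classical generic continuity of monotone operators [14].

We say that $S$ is *$(R,\Delta)$-filling* if there are a subset $S'\subseteq S$ and a closed ball of radius $R$ in $W$ such that:

- all signals in $S'$ have the same projection onto $V_0$;
- every point of the ball is within distance $\Delta$ of some point of $\Pi S'$.

The first condition is automatic when $V_0=\{0\}$.

**Proposition IV.2.** *Let $W_1$ and $W_2$ be nonzero, and let $S$ be $(R,\Delta)$-filling with $R,\Delta>0$. Then*

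$$\mathcal E(S;A_1,A_2)\ \ge\ R\left[1-8\Big(\frac{\Delta}{R\sin\tau}\Big)^{1/4}\right]. \tag{6}$$

*If $V_0=\{0\}$ and the rows of the $A_j$ are not required to be orthonormal, the same bound holds with the right side multiplied by $\sin\tau$.*

The second statement also allows a separate weight $\lambda$ for each model, since the weight can be absorbed into $A_j$.

The proof uses (2) only between the fixed points $x_j^*(x)$ with $x\in S$. It therefore also covers the relaxed MOL-LR constraint of [1], which bounds the difference quotients of $\mathcal H$ only from the training fixed points. For this, the constraint must hold exactly, for all perturbations, all $x\in S$, and both models.

### B. The exact floor for randomly oriented models

The Gaussian width of $S$ is $w=\mathbb E\max_{x\in S}\langle\xi,x\rangle$, where $\xi\sim\mathcal N(0,I_n)$. Fix two matrices $\bar A_1,\bar A_2$, each with $d\ge1$ orthonormal rows, whose row spaces intersect trivially and have smallest angle $\tau$. Set $A_j=\bar A_jO$, where $O$ is a uniformly random orthogonal matrix. The network in (4) is chosen after $O$ is drawn.

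**Proposition IV.3.** *Let $S$ be a compact subset of the unit ball, let $d\le\kappa\le w^2/64$, and put $\beta=\big(\kappa/(w^2\sin^4\tau)\big)^{1/16}$. There is an absolute constant $C$ such that, with probability at least $1-4e^{-\kappa}$,*

$$\mathcal E(S;A_1,A_2)\ge(1-C\beta)\frac{w}{\sqrt n},$$

*and, if $S$ is identifiable,*

$$\mathcal E(S;A_1,A_2)\le(1+C\beta)\frac{w}{\sqrt n}.$$

*In particular, if $d=o(w^2\sin^4\tau)$ and $S$ is almost surely identifiable, then $\sqrt n\,\mathcal E/w\to1$ in probability.*

The limit does not depend on $\tau$. Two models separated by any fixed small angle are asymptotically as costly as two orthogonal models, although two identical models cost nothing.

## V. Examples

### A. Binary and sparse images

Table I applies the results to a randomly rotated pair at a fixed angle $\tau>0$. For binary images, $w=\sqrt{2n/\pi}$. For $k$-sparse vectors with $k=o(n)$, the standard estimate for Gaussian order statistics gives $w^2=(2+o(1))k\log(n/k)$. In the stated ranges, each model is almost surely injective on $S\cup\{0\}$.

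**Table I.** Infimum of the worst-case squared error, with probability tending to one.

| Signal set | Rows per model | Monotone, one model | Monotone, two models | Non-monotone, two models |
|---|---|---|---|---|
| $\{\pm n^{-1/2}\}^n$ | $1\le d=o(n)$ | $0$ | $2/\pi+o(1)$ | $0$ |
| $k$-sparse, norm at most $1$ | $2k\le d=o(k\log\frac nk)$ | $0$ | $(2+o(1))\frac kn\log\frac nk$ | $0$ |

The range of $d$ in the sparse case is optimal in order. For $d\ge C'k\log(n/k)$, with $C'$ a large constant, $\ell_1$ minimization uniquely recovers every $k$-sparse vector under both models with high probability [2]. Take $\lambda=1/\eta$ and let $\mathcal F$ be the gradient of $\sum_i(z_i^2+\eta^2)^{1/2}+\eta\|z\|^2$. As $\eta\to0$, every limit $(x,z)$ of signals and their reconstructions satisfies $A_jz=A_jx$ and $\|z\|_1\le\|x\|_1$, so $z=x$. Compactness gives $\mathcal E=0$. The second model therefore raises the sampling requirement from at most $2k$ to $\Theta(k\log(n/k))$.

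The floor need not be visible in the training loss. On uniformly random binary images, the network of Proposition III.1 has mean squared error arbitrarily close to $\operatorname{tr}(P-P_j)/n=d/n$. This tends to zero while the worst-case squared error tends to $2/\pi$.

### B. Fourier masks

Let $n$ be an odd prime, and let $\Omega_1,\Omega_2$ be disjoint nonempty subsets of $\{1,\dots,(n-1)/2\}$. The rows of $A_j$ are the normalized discrete cosines and sines with frequencies in $\Omega_j$. Put $\Omega=\Omega_1\cup\Omega_2$ and $D=2|\Omega|$. Recall that $\Omega$ is a Sidon set if the sums $\omega+\omega'$ with $\omega\le\omega'$ in $\Omega$ are distinct.

**Proposition V.1.** *Let $S$ consist of the nonconstant vectors in $\{\pm n^{-1/2}\}^n$. Each $A_j$ is injective on $S\cup\{0\}$, and (6) holds with $\tau=\pi/2$, $\Delta=2D/n$, and $R=D^{-1/2}$. If $\Omega$ is a Sidon set contained in $(n/8,n/4)$, it holds with $R=3^{-1/2}$.*

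Thus every pair of disjoint masks with $D=o(n^{2/3})$ has $\mathcal E^2\ge(1-o(1))/D$. The Sidon masks have $D=O(\sqrt n)$, and they satisfy $\mathcal E^2\ge1/3-o(1)$. In both cases, either mask alone gives $\mathcal E=0$.

### C. Conditioning

Decoding binary images from very few measurements is badly conditioned. The separation also occurs with a robustness constant that does not grow with $n$.

Let $S$ consist of $\lceil e^{cn}\rceil$ unit vectors at mutual distance at least one, where $c>0$ is a small absolute constant. Sudakov's inequality gives $w\ge c'\sqrt n$. Take a randomly rotated pair with $\tau=\pi/2$ and $d=\lfloor\epsilon n\rfloor$. For a small absolute constant $\epsilon$, Proposition IV.3 with $\kappa=d$ gives $\mathcal E\ge c'/2$ with high probability.

For fixed $v\ne0$, we have $\Pr(\|P_jv\|\le s\|v\|)\le(s\sqrt{en/d})^d$ [15]. A union bound gives an absolute $s>0$ such that, with high probability, $\|P_j(x-y)\|\ge s\|x-y\|$ on $S\cup\{0\}$ for both $j$. Since $V_1\perp V_2$, the map $P_jx\mapsto x$ is then $(\sqrt2/s)$-Lipschitz. Proposition III.2 gives arbitrarily small error with robustness constant $\sqrt2/s+2$.

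## VI. Conclusion

For one injective forward model, monotonicity places no limit on noiseless accuracy. For two randomly oriented models at a fixed angle with $o(w^2)$ rows, the best worst-case error on an identifiable set is asymptotically $w/\sqrt n$. No monotone network improves on zero-filling the measurements of the other model, whatever its size, training procedure, or value of $m$. The floor disappears if each model has its own network, or if monotonicity is replaced by guarantees for the two models in use. Our constructions are existence results, and we have not bounded their size. The value of the floor at moderate acceleration factors remains open.

## VII. Appendix

### A. Proof of Proposition III.1

By identifiability, $P_jx\mapsto x$ is a well-defined map on $P_1S\cup P_2S\subset U$. Its graph is compact, so it is continuous. Polynomial approximation followed by a smooth cutoff gives a smooth, compactly supported $g:U\to\mathbb R^n$ with

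$$\|g(P_jx)-x\|\le\eta/2,\qquad x\in S,\quad j=1,2. \tag{7}$$

Let $K\ge1$ be a Lipschitz bound for $g$. For $u\in U$ and $v\in U^\perp$, define

$$\mathcal F_0(u+v)=u+K^{-2}\big(v-(I-P)g(u)\big).$$

For two points whose components differ by $u'$ and $v'$, the left side of (2) is at least

$$\|u'\|^2+K^{-2}\|v'\|^2-K^{-1}\|u'\|\|v'\|\ \ge\ \frac{\|u'\|^2+\|v'\|^2}{2K^2}.$$

Thus $\mathcal F_0$ is strongly monotone and Lipschitz. With weight $\lambda_0$ and data $A_jx$, the solution of (1) is

$$u=\frac{\lambda_0}{1+\lambda_0}P_jx,\qquad v=(I-P)g(u).$$

As $\lambda_0\to\infty$, it converges uniformly on $S$ to $P_jx+(I-P)g(P_jx)$. By (7), a large $\lambda_0$ gives (5).

For small $s>0$, the map $\mathcal H=\mathcal I-s\mathcal F_0$ is a contraction, and the choice $\lambda=s\lambda_0$ leaves the solutions unchanged. Finally, $P-P_j$ projects onto a subspace of $W$, so $\|(P-P_j)x\|\le\|\Pi x\|$. If $A_1=A_2$, then $\Pi=0$. ∎

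### B. Proof of Proposition III.2

The set $S\cup\{0\}$ is identifiable, so we can choose $g$ as in (7) with $g(0)=0$. To do so, approximate more finely and subtract the value at zero before applying the cutoff.

If $P_jx\mapsto x$ is $L$-Lipschitz, we can also make $g$ $(L+\frac12)$-Lipschitz. Extend the map by Kirszbraun's theorem, project its values onto a ball containing $S\cup\{0\}$, and mollify. Then subtract the value at zero and use a cutoff with a sufficiently small gradient.

*Step 1: embedding $U$ in $U^\perp$.* We use Whitney's generic perturbation argument. Put $g_\perp=(I-P)g$ and $h(c)=g_\perp(c)+Jc$, where $J:U\to U^\perp$ is linear. For $c\in U$, a unit vector $v\in U$, and $s\in\mathbb R$,

$$h(c+sv)-h(c)=s\big(\Phi(c,v,s)+Jv\big),\qquad \Phi(c,v,s)=\int_0^1 Dg_\perp(c+rsv)\,v\,dr .$$

The triples $(c,v,s)$ form a manifold of dimension $2\dim U<\dim U^\perp$. The map $(J,c,v,s)\mapsto\Phi+Jv$ is a submersion, because $v\neq0$. Its zero set therefore has smaller dimension than the space of maps $J$. Hence, for almost every $J$, the vector $\Phi+Jv$ never vanishes.

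Fix such a $J$ that is injective and has small norm. Since $g_\perp$ has compact support, $\Phi\to0$ uniformly as $\|c\|+|s|\to\infty$. Compactness then gives $\inf\|\Phi+Jv\|>0$. Thus $h$ has a Lipschitz inverse on its range, which extends to a Lipschitz map $\ell:U^\perp\to U$.

*Step 2: the network.* Write $c\in U$ uniquely as $c^{(1)}+c^{(2)}$ with $c^{(j)}\in V_j$. With $\gamma=\lambda/(1+\lambda)$, define

$$o(c)=(P-P_1)g(c^{(1)})+(P-P_2)g(c^{(2)}),\qquad \mathcal G(c)=o(c)+h(c),$$

$$\mathcal C(z)=\gamma^{-1}\Big(Pz-o\big(\ell((I-P)z)\big)\Big),\qquad \mathcal H=\mathcal G\circ\mathcal C .$$

These maps are Lipschitz. Since $o(c)\in U$ and $h(c)\in U^\perp$,

$$\mathcal C\big(\mathcal G(c)+\gamma r\big)=r\qquad\text{for all }c,r\in U. \tag{8}$$

For $c\in V_j$, the identity $g(0)=0$ gives

$$\mathcal G(c)=(I-P_j)g(c)+Jc,\qquad P_j\mathcal G(c)=0. \tag{9}$$

*Step 3: the iteration.* Put $c^*=A_j^Tb$ and $c_k=\mathcal C(z_k)$. For $\alpha=1$, the update (3) is

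$$z_{k+1}=\mathcal G(c_k)+\gamma\big(c^*-P_j\mathcal G(c_k)\big).$$

By (8), $c_{k+1}=c^*-P_j\mathcal G(c_k)$. Hence $c_1\in V_j$, and (9) gives $c_k=c^*$ for $k\ge2$. For $k\ge3$,

$$z_k=\gamma c^*+(I-P_j)g(c^*)+Jc^*. \tag{10}$$

Every orbit reaches this point and stays there. It is therefore the only fixed point of (3), and hence the only solution of (1). Its Lipschitz constant in $b$ is at most $1+\operatorname{Lip}(g)+\|J\|$, which proves the second claim when $\|J\|\le\frac12$.

For $b=A_jx$, (7) and (10) bound the error by $\eta/2+(1-\gamma+\|J\|)\|x\|$. This is at most $\eta$ on $S$ for small $J$ and large $\lambda$. ∎

### C. Proof of Lemma IV.1

For $r\ge\delta$, define

$$M_j(r)=\sup\{\|f_j(x)\|:\ \|p_j(x)\|\le r\}.$$

The set is nonempty by (i), and the supremum is finite. Suppose, for a contradiction, that $M_1(\delta)>0$.

*Step 1: $M_j$ has bounded growth.* Take $x$ with $\|p_1(x)\|\le t$ and $f_1(x)\ne0$. By (i), choose $y$ with $p_1(y)$ within $\delta$ of $f_1(x)/\|f_1(x)\|$ and with $\|p_2(y)\|\le\delta$. Then (iii) gives

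$$(1-\delta-t)\|f_1(x)\|-(2+\delta)\|f_2(y)\|\le(1-8t)\big(\|f_1(x)\|+\|f_2(y)\|\big).$$

Since $\delta\le t$, we obtain $6t\|f_1(x)\|\le3\|f_2(y)\|$. Thus $2tM_1(t)\le M_2(\delta)$, and by symmetry $2tM_2(t)\le M_1(\delta)$. It follows that

$$M_j(\delta)\ge4t^2M_j(t)>0,\qquad j=1,2. \tag{11}$$

*Step 2: a ball on which $f_j$ has nearly constant direction.* Fix $j$, and put $h=t^3$ and $K=\lfloor t^{-2}\rfloor$. The radii $h,2h,\dots,Kh$ lie in $[\delta,t]$, and $K-1\ge t^{-2}/2$. By (11), the product of the $K-1$ ratios $M_j(ih)/M_j((i+1)h)$ is at least $4t^2$. One of these ratios is therefore at least

$$(4t^2)^{1/(K-1)}\ \ge\ 1-4t^2\ln\frac1{2t}\ \ge\ 1-\frac{2t}{e}\ >\ 1-t,$$

where we used $\ln s\le s/e$.

Let $r$ be the corresponding radius $ih$, and put $M=M_j(r+h)$. Choose $x_0$ with $\|p_j(x_0)\|\le r$ and $\|f_j(x_0)\|\ge(1-t)M$. Define

$$u_j=\frac{f_j(x_0)}{\|f_j(x_0)\|},\qquad \zeta_j=p_j(x_0)+\frac h2u_j,$$

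so that $\|\zeta_j\|\le t$.

Consider any $x$ with $\|p_j(x)-\zeta_j\|\le\delta$. Since $\delta=th\le h/2$, we have $\|p_j(x)\|\le r+h\le t$, and so $\|f_j(x)\|\le M$. By (ii),

$$0\le\frac h2\big(\langle f_j(x),u_j\rangle-\|f_j(x_0)\|\big)+2M\delta .$$

Therefore $\langle f_j(x),u_j\rangle\ge(1-5t)M>0$. Every such $x$ thus satisfies

$$\|p_j(x)\|\le t,\qquad f_j(x)\ne0,\qquad\langle f_j(x),u_j\rangle\ge(1-5t)\|f_j(x)\|. \tag{12}$$

*Step 3: a pair that violates (iii).* By (i), choose $x$ for the target $(\zeta_1,(1-t)u_2)$ and $y$ for the target $((1-t)u_1,\zeta_2)$. By (12),

$$\langle f_1(x),p_1(y)-p_1(x)\rangle\ge\big[(1-t)(1-5t)-\delta-t\big]\|f_1(x)\|\ge(1-7t)\|f_1(x)\|.$$

In the same way, $\langle f_2(y),p_2(x)-p_2(y)\rangle\ge(1-7t)\|f_2(y)\|$. Both norms are positive, so the sum of these inequalities contradicts (iii). ∎

### D. Proof of Proposition IV.2

The class of networks in (4) is preserved by translation and scaling. We may therefore assume that the filled ball is the unit ball of $W$. Put $\delta=\Delta/\sin\tau$ and $t=\delta^{1/4}$. There is nothing to prove if $t\ge1/8$. Otherwise, suppose that some $m$-monotone $\mathcal F$ and some $\lambda>0$ give errors of at most $\varepsilon=1-8t$ on $S$ for both models.

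*Step 1: consequences of monotonicity.* For $x\in S'$, put

$$e_j(x)=x_j^*(x)-x,\qquad v_j(x)=\mathcal F(x_j^*(x)),\qquad q_j(x)=(I-P_j)e_j(x).$$

By (1), $v_j=-\lambda P_je_j\in V_j$. Hence $v_j$ is bounded, and $x+q_j(x)=x_j^*(x)+v_j(x)/\lambda$. Together with (2), this gives

$$\langle v_j(x)-v_l(y),\ x-y+q_j(x)-q_l(y)\rangle\ \ge\ m\|x_j^*(x)-x_l^*(y)\|^2 .$$

For $x,y\in S'$, the second argument is orthogonal to $V_0$. We may therefore replace $v_j$ by $a_j=\Pi v_j\in W_j$. Since $q_j\perp V_j$, the case $j=l$ gives

$$\langle a_j(x)-a_j(y),\,x-y\rangle\ge m\|x_j^*(x)-x_j^*(y)\|^2. \tag{13}$$

Since also $\|q_j\|\le\varepsilon$, the case $j=1$, $l=2$ gives

$$\langle a_1(x),y-x\rangle+\langle a_2(y),x-y\rangle\le\varepsilon\big(\|(I-P_2)a_1(x)\|+\|(I-P_1)a_2(y)\|\big). \tag{14}$$

*Step 2: coordinates.* Let $E_1=W\cap W_2^\perp$ and $E_2=W\cap W_1^\perp$. As $W_1\cap W_2=\{0\}$, we have $\dim E_j=\dim W_j$, and $W$ is the direct sum of $E_1$ and $E_2$. Define linear maps $p_j:\mathbb R^n\to E_j$ by $\Pi x=p_1(x)+p_2(x)$.

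For $a\in W_1$, the vector $(I-P_2)a$ is the orthogonal projection of $a$ onto $E_1$, and its norm is at least $\|a\|\sin\tau$. Thus $I-P_2$ maps $W_1$ bijectively onto $E_1$. Because $a\perp E_2$,

$$\langle a,x\rangle=\langle(I-P_2)a,\ p_1(x)\rangle\qquad\text{for all }x\in\mathbb R^n. \tag{15}$$

Choosing $a$ with $(I-P_2)a=p_1(x)$ shows that $\|p_1(x)\|\le\|x\|/\sin\tau$. The same statements hold with the indices exchanged.

*Step 3: application of the lemma.* Let $X$ be the set of $x\in S'$ with $\|p_j(x)\|\le2$ for both $j$. Put $f_1=(I-P_2)a_1$ and $f_2=(I-P_1)a_2$.

If $z_j\in E_j$ and $\|z_1\|+\|z_2\|\le1$, the filling property gives $x\in S'$ with $\|\Pi x-z_1-z_2\|\le\Delta$. Then $\|p_j(x)-z_j\|\le\delta$ for both $j$, so $x\in X$ and (i) holds. By (15), inequalities (13) and (14) give (ii) and (iii).

Choose a unit vector $z\in E_2$, and choose $x,y\in S'$ with $\|\Pi x-z\|\le\Delta$ and $\|\Pi y+z\|\le\Delta$. Both lie in $X$ and satisfy $\|p_1\|\le\delta$. Lemma IV.1 gives $f_1(x)=f_1(y)=0$, and hence $a_1(x)=a_1(y)=0$. By (13), $x_1^*(x)=x_1^*(y)$, so $\|x-y\|\le2\varepsilon$. But $\|x-y\|\ge2-2\Delta>2\varepsilon$, a contradiction. This proves (6).

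*Step 4: general rows.* Let $V_0=\{0\}$, and suppose that the errors are at most $\varepsilon\sin\tau$. Now $a_j=v_j=-\lambda A_j^TA_je_j$, which is again bounded. Since $A_j^TA_j$ is positive semidefinite,

$$\langle v_j(x),e_j(x)\rangle\le0,\qquad\langle v_j(x)-v_j(y),\,e_j(x)-e_j(y)\rangle\le0 .$$

The second inequality and (2) give (13). The first inequality and (2) bound the left side of (14) by $\varepsilon\sin\tau\,(\|a_1(x)\|+\|a_2(y)\|)$, which is at most the right side of (14). Steps 2 and 3 apply unchanged. ∎

### E. Proof of Proposition IV.3

We use the following standard facts [16], [17]. If $\Gamma$ is a $k\times n$ standard Gaussian matrix and $S$ lies in the unit ball, then

$$w-\sqrt k\ \le\ \mathbb E\min_{\|u\|=1}\max_{x\in S}\langle\Gamma x,u\rangle\ \le\ \mathbb E\max_{x\in S}\|\Gamma x\|\ \le\ w+\sqrt k .$$

Both random variables are $1$-Lipschitz in $\Gamma$, so a one-sided deviation $s$ from the mean has probability at most $e^{-s^2/2}$. For $k\le n$, the singular values of $\Gamma$ lie within $\sqrt k+s$ of $\sqrt n$ with probability at least $1-2e^{-s^2/2}$.

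Take $k=2d+1$ and $s=\sqrt{2\kappa}$. Let $B$ consist of the first $2d$ rows of $\Gamma$, and put $\sigma=4\sqrt\kappa/w\le1/2$. Since $w\le\sqrt n$, the following hold together with probability at least $1-4e^{-\kappa}$:

- $\max_{x\in S}\langle\Gamma x,u\rangle\ge(1-\sigma)w$ for every unit vector $u$;
- $\|\Gamma x\|\le(1+\sigma)w$ for every $x\in S$;
- all singular values of $B$ lie in $[(1-\sigma)\sqrt n,\,(1+\sigma)\sqrt n]$.

The first two statements are the Dvoretzky–Milman theorem for the convex hull of $\Gamma S$. We pass to the set itself by an elementary argument; see [18] for a related removal of the convex hull. For a unit vector $u$, a maximizer $x$ in the first statement satisfies

$$\|\Gamma x-wu\|^2\le w^2\big[(1+\sigma)^2-2(1-\sigma)+1\big]\le9\sigma w^2 .$$

Deleting the last coordinate maps the unit sphere of $\mathbb R^{2d+1}$ onto the unit ball of $\mathbb R^{2d}$. Hence every point of $\mathbb R^{2d}$ of norm at most $w$ is within $3\sqrt\sigma\,w$ of $BS$.

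The row space of $B$ has the same distribution as $W$, and the properties that follow depend only on this subspace. We may therefore identify the two. Put $R=w/((1+\sigma)\sqrt n)$. If $z\in W$ and $\|z\|\le R$, then $\|Bz\|\le w$, so some $x\in S$ satisfies

$$\|\Pi x-z\|\le\frac{3\sqrt\sigma\,w}{(1-\sigma)\sqrt n}\le9\sqrt\sigma\,R .$$

Thus $S$ is $(R,9\sqrt\sigma R)$-filling. Moreover,

$$\max_{x\in S}\|\Pi x\|\le\frac{1+\sigma}{1-\sigma}\cdot\frac w{\sqrt n}.$$

Both $\sigma$ and $(\sqrt\sigma/\sin\tau)^{1/4}$ are at most $4\beta$. Propositions IV.2 and III.1 now give the two bounds. For the limit, take $\kappa=(d\,w^2\sin^4\tau)^{1/2}$. ∎

### F. Proof of Proposition V.1

*Injectivity.* For distinct $x,y\in S\cup\{0\}$, the vector $\sqrt n\,(x-y)$ has integer entries and is not constant. The minimal polynomial of a primitive $n$th root of unity is $1+T+\dots+T^{n-1}$. Hence no Fourier coefficient of $x-y$ at a nonzero frequency vanishes.

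*The radius.* Here $V_1\perp V_2$ and $\dim W=D$. Every coordinate vector has a projection onto $W$ of squared norm $D/n$. Let $Q=[-n^{-1/2},n^{-1/2}]^n$. The support function of $\Pi Q$ at $v\in W$ is $\|v\|_1/\sqrt n$. For a unit vector $v\in W$, we have $\|v\|_\infty\le\sqrt{D/n}$, and hence $\|v\|_1\ge\sqrt{n/D}$. Thus $\Pi Q$ contains the centered ball of radius $D^{-1/2}$.

In the Sidon case we use the classical fourth-moment argument [19]. Write $v=f+\bar f$, where $f$ has frequencies in $\Omega$, and let $\mathbb E$ denote the average over coordinates. Since $\Omega\subset(n/8,n/4)$, the averages of $f^2$, $f^4$, and $f^3\bar f$ vanish. The Sidon property gives $\mathbb E|f|^4\le2(\mathbb E|f|^2)^2$. Therefore

$$\mathbb Ev^4=6\,\mathbb E|f|^4\le3(\mathbb Ev^2)^2 .$$

Hölder's inequality gives $\mathbb E|v|\ge(\mathbb Ev^2/3)^{1/2}$, that is, $\|v\|_1/\sqrt n\ge\|v\|/\sqrt3$. Thus $\Pi Q$ contains the centered ball of radius $3^{-1/2}$.

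*Rounding.* We use a standard argument from discrepancy theory [20]. For $z\in\Pi Q$, a vertex $y$ of the polytope $\{y\in Q:\Pi y=z\}$ has at most $D$ coordinates different from $\pm n^{-1/2}$. Round these independently and without bias to $\pm n^{-1/2}$. The expected squared change in $\Pi y$ is at most $D\cdot\frac1n\cdot\frac Dn$, so some binary $x$ has $\|\Pi x-z\|\le D/n$.

If $x$ is constant, flip one coordinate. This changes $\Pi x$ by $2\sqrt D/n\le D/n$, since $D\ge4$. Hence $S$ is $(R,2D/n)$-filling, and Proposition IV.2 applies. ∎
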